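# Optimal Update and Query Time for the Forest Matrix of an Evolving Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix $\Omega=(I+L)^{-1}$ is a basic object in graph mining and opinion dynamics. Sun, Zhou and Zhang (KDD 2024) proved that $l=O(\epsilon^{-2}\log(2/\delta))$ independent spanning converging forests suffice to estimate an entry of $\Omega$ in a static graph, and proposed constant-time updates for evolving graphs. Their updates do not preserve independence, and we show that the error can become constant after $O(l)$ insertions. In this paper, we obtain the static error guarantee after any number of edge insertions and deletions.

For undirected graphs, we maintain independent, exactly uniform forests, together with the root of every node, in $O(1)$ expected time per forest and update, regardless of the degrees. For arbitrary digraphs, we replace forests by random words of edges and obtain expected update time $O(lB\log_B n)$ and query time $O(l\log_B n)$, for any $2\le B\le n$. Finally, we prove an unconditional lower bound showing that constant update and query time is impossible for digraphs. For constant error and update time $t_u$ between $\log^{1+\Omega(1)}n$ and $n$, the optimal query time is $\Theta(\log n/\log t_u)$.

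## 1 Introduction

For a graph with Laplacian $L$, the entries $\omega_{ij}$ of the forest matrix $\Omega=(I+L)^{-1}$ are proportions of spanning rooted forests [3]. They define the forest distance and forest closeness centrality [12], and they determine the equilibrium of the Friedkin–Johnsen opinion model [6]. Since the networks in these applications change, one would like to query $\omega_{ij}$ while edges are inserted and deleted.

Sun, Zhou and Zhang [18] studied this problem. Their main accuracy theorem concerns an estimator called SFQPlus. From

$$l=\left\lceil\left(\frac1{4\epsilon^2}+\frac2{3\epsilon}\right)\ln\frac2\delta\right\rceil \tag{1}$$

independent uniform forests, it returns a diagonal entry with relative error $\epsilon$, or an off-diagonal entry with absolute error $\epsilon$, with probability at least $1-\delta$.

For evolving graphs, they duplicate, modify and prune the sampled forests, and prove that an update leaves every forest equally likely to be in the list. The samples become dependent, however, so the accuracy theorem no longer applies. Its conclusion can in fact fail (Proposition 5.1). One can restore the guarantee by resampling, at cost $O(ln)$ per update, or by running fresh random walks, at cost $O(l\,d_{\max})$ per query. To our knowledge, no earlier method achieves it with polylogarithmic update and query time on graphs of unbounded degree.

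Our contributions are the following.

(i) We maintain $l$ independent, exactly uniform forests. An update of the edge $(u,v)$ takes $O(l(1+c_u))$ expected time, where $c_u$ is the $u$-th column sum of $\Omega$ (Theorem 5.5). The average of $c_u$ over the nodes of any digraph is $1$, and in undirected graphs every $c_u$ equals $1$. For fixed $\epsilon$ and $\delta$, this gives constant update and query time on all undirected graphs.

(ii) For arbitrary digraphs, we obtain the same accuracy with logarithmic time per sample, and more generally with a trade-off between updates and queries (Theorem 6.3).

(iii) We prove a cell-probe lower bound for digraphs that matches this trade-off for constant error once $B\ge\log^{\Omega(1)}n$ (Theorem 7.1).

| Method | Graphs | Update | Query | Error bound after updates |
|---|---|---|---|---|
| Forest list [18] | directed | $O(1)$ | $O(1)$ | no |
| Resampling | directed | $O(n)$ | $O(1)$ | yes |
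| Fresh walks, as in [6] | directed | $O(1)$ | $O(d_{\max})$ | yes |
| **Theorem 5.5** | undirected | $O(1)$ | $O(1)$ | yes |
| **Theorem 6.3** | directed | $O(B\log_Bn)$ | $O(\log_Bn)$ | yes |
| **Theorem 7.1** | directed | $t_u$ | $\Omega\big(\frac{\log n}{\log(t_u\log n)}\big)$ | required |

*Table 1. Running times for fixed $\epsilon<1/4$ and $\delta\le1/3$.*

## 2 Related Work

We summarize here the closest results and the origins of the ideas we use.

Static algorithms for the forest matrix rely on Laplacian solvers [12] or on Wilson's algorithm [19] with variance reduction [17, 18]. We use the estimators of [18] unchanged. Local solvers for diagonally dominant systems [6, 13] need no index and therefore apply to evolving graphs. For example, Feng, Li and Peng [6] estimate a coordinate of $\Omega b$, for $\|b\|_\infty\le1$, with $O(d_{\max}\epsilon^{-2}\log(1/\epsilon))$ queries.

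A second line of work stores random walks and repairs them after updates, as in the personalized PageRank index of Hou et al. [11]. Peng, Sachdeva, Yang and Zhao [16] maintain $s$ walks of each length below $\ell$ from every node of an undirected graph in $O(s\ell^3)$ expected update time. They offset a congestion proportional to $d_u$ against a resampling probability of about $1/d_u$, and our Lemma 5.4 uses the same cancellation. The walks behind $\Omega$ can have expected length $n$, so we need a bound that does not depend on their length.

The closest precedents for Section 5 are the effective resistance index of Liao, Li, Li and Wang [15], which updates loop-erased walks through a cycle decomposition, and the PageRank index of Zhou et al. [20], which stores and updates Wilson's stacks. The idea of keeping and repairing the history of Wilson's algorithm is thus already present in those works. Li et al. [14] maintain spanning tree samples by partial resampling or by reweighting. These papers concern other quantities. What we add is a degree-independent bound, valid for every single update, for exactly uniform converging forests including their root labels.

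The random words of Section 6 are a discrete form of Harris's graphical representation of coalescing walks [9], which we store in the Euler tour trees of Henzinger and King [10]. Section 7 uses the chronogram method of Fredman and Saks [8] on a parity version of the marked ancestor problem of Alstrup, Husfeldt and Rauhe [1].

## 3 Preliminaries

This section fixes the notation and the model of computation.

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G=(V,E)$ be a simple unweighted digraph with $n\ge2$ nodes and $m$ edges. Node $x$ has out-neighbors $N_x^+$, in-neighbors $N_x^-$ and out-degree $d_x$. The Laplacian is $L=D-A$, where $D=\operatorname{diag}(d_x)$ and $A$ is the adjacency matrix. An undirected edge is a pair of opposite directed edges.

Our algorithms run on a word RAM with $\Theta(\log n)$-bit words and access to random words. The graph is stored in a hash table and adjacency arrays. Testing an edge, updating an edge and drawing a uniform out-neighbor then take $O(1)$ expected time.

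### 3.2 Spanning Converging Forests and Forest Matrix

A spanning converging forest $\phi$ is an acyclic spanning subgraph with all out-degrees at most $1$. Following its edges from $i$ leads to a root $r_\phi(i)$. The matrix-forest theorem [3] states that $\mathbb P(r_\phi(i)=j)=\omega_{ij}$ for uniform $\phi$.

Write $c_u=\sum_x\omega_{xu}$. Since $\Omega$ is row stochastic, $\sum_uc_u=n$. If $\mathcal G$ is undirected, then $\Omega$ is symmetric and $c_u=1$ for all $u$.

Add a node $\Delta$ and an edge $(x,\Delta)$ for each $x\in V$. By *the walk* we mean the random walk that moves from $x$ to a uniform element of $N_x^+\cup\{\Delta\}$ and stops at $\Delta$. Conditioning on the first step shows that $\omega_{xy}$ is the probability that the walk from $x$ enters $\Delta$ from $y$. In particular, $\omega_{yy}\ge1/(1+d_y)$.

**Lemma 3.1.** *(a) For any starting node and any $y\in V$, the number $\Gamma$ of arrivals at $y$ after time $0$ satisfies $\mathbb P(\Gamma\ge k)\le2^{-k}$. Hence $\mathbb E\Gamma\le1$ and $\mathbb E(1+\Gamma)^2\le6$.*

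*(b) The walk from $x$ visits $u$ with probability $\omega_{xu}/\omega_{uu}$. The sum of these probabilities over $x$ is at most $(1+d_u)c_u$.*

*Proof.* At every step, a move to $\Delta$ is at least as likely as a move to $y$. So the walk arrives at $y$ before $\Delta$ with probability at most $1/2$, and (a) follows from the strong Markov property. Applying that property at the first visit to $u$ gives (b). ∎

## 4 Query of Entries in Forest Matrix from Independent Samples

In this section, we recall the two static tools on which our dynamic algorithms rest.

### 4.1 Wilson's Algorithm and Stacks

Give each node $x$ an infinite stack $S_x(1),S_x(2),\dots$ of independent uniform elements of $N_x^+\cup\{\Delta\}$. Fix a set $T\ni\Delta$ of terminals, whose stacks are ignored. Every other node points to the top entry of its stack. A cycle of these pointers is *visible*, and *popping* it removes the top entries of its nodes. We identify a cycle with the set of stack positions $(x,k)$ that it occupies.

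**Lemma 4.1** (Wilson [19]). *Almost surely, every maximal sequence of pops is finite, and all such sequences pop the same set of cycles. For $T=\{\Delta\}$, the final pointers form a uniform spanning tree directed toward $\Delta$.*

Removing $\Delta$ from this tree gives a uniform spanning converging forest.

Wilson's algorithm is one order of popping. Initially only the terminals are *finished*. It starts a walk at any unfinished node, reads the next unread entry at each visit, and pops each loop as it closes. When the walk reaches a finished node, the remaining path becomes finished.

For $T=\{\Delta\}$, let $h_x$ be the position of the final top of $S_x$. We call the prefixes $S_x(1),\dots,S_x(h_x)$, for $x\in V$, the *record* of the stacks. It has two properties.

* **(R1)** $\mathbb Eh_x\le2$. Indeed, if Wilson's algorithm starts at $x$, then $h_x$ is the number of visits of the first walk to $x$. A record therefore takes $O(n)$ expected time and space.
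* **(R2)** Any stacks that begin with a given record have that record, since the same pops can be performed. Hence, given the record, the remaining entries are independent and uniform.

### 4.2 Root Maps and Unbiased Estimators

Call a random map $\rho:V\to V$ a *root map* if $\mathbb P(\rho(i)=j)=\omega_{ij}$ for all $i,j$. The map $r_\phi$ of a uniform forest is one example. Given $l$ root maps, SFQPlus returns the average $\bar\omega_{ij}$ of

$$\frac{\mathbb I\{\rho(i)\in N_j^-\cup\{j\}\}}{2+d_j}\quad\text{if }i\ne j,\qquad\qquad\frac{1+\mathbb I\{\rho(i)\in N_i^-\}}{1+d_i}\quad\text{if }i=j.$$

The next lemma is the accuracy theorem of [18], restated for root maps. We include the proof to show that it uses no other property of forests.

**Lemma 4.2.** *Let $\epsilon,\delta\in(0,1)$, and take $l$ independent root maps with $l$ as in (1). For each pair $i,j$, the estimate $\bar\omega_{ij}$ is unbiased, and with probability at least $1-\delta$,*

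$$|\bar\omega_{ij}-\omega_{ij}|\le\begin{cases}\epsilon\,\omega_{ii},&i=j,\\[2pt] \sqrt2\,\epsilon/(2+d_j),&i\ne j.\end{cases}\tag{2}$$

*Proof.* The identity $\Omega(I+L)=I$ gives $\sum_{k\in N_j^-}\omega_{ik}=(1+d_j)\omega_{ij}-\mathbb I\{i=j\}$, which proves unbiasedness. For $i\ne j$, Hoeffding's inequality bounds the failure probability by $2e^{-4l\epsilon^2}\le\delta$.

For $i=j$, the indicator has mean $p=(1+d_i)\omega_{ii}-1$, and we need its average to be within $\epsilon(1+p)$ of $p$. Since $p(1-p)\le(1+p)^2/8$, Bernstein's inequality bounds the failure probability by $2\exp\big(-l\epsilon^2/(\tfrac14+\tfrac{2\epsilon}3)\big)\le\delta$. ∎

## 5 Constant-Time Maintenance of Forests for Evolving Graphs

In this section, we show how to keep a forest exactly uniform by repairing a small part of its record.

### 5.1 Problem Statement

The node set is fixed. We receive a sequence of edge insertions, edge deletions and queries $(i,j)$. The sequence is arbitrary, but does not depend on the algorithm's random choices. Each answer must satisfy (2) for the current graph with probability at least $1-\delta$. Our time bounds hold in expectation for each individual operation.

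We first check that the scheme of [18] does not meet this requirement. On an insertion, it adds to its list a copy, extended by the new edge, of every forest that can accept that edge. Whenever the list exceeds a threshold $l'$, such as $5l$, it keeps $l'$ uniformly chosen members.

**Proposition 5.1.** *For every $s\ge1$, there are a digraph and a sequence of $\lceil\log_2l'\rceil+s$ insertions after which this scheme estimates a fixed entry within $1/8$ with probability at most $\frac43e^{-s/(2l')}$. All column sums of $\Omega$ stay below $2$.*

*Proof.* Start from the path $1\to2\to3$ together with isolated nodes, and insert pairwise disjoint edges between the isolated nodes. All column sums are at most $7/4$, and $\omega_{13}=1/4$. SFQPlus returns $p/2$ for this entry, where $p$ is the fraction of listed forests that contain $(1,2)$.

Every insertion doubles the list. After the first $\lceil\log_2l'\rceil$ insertions, each further one is followed by a choice of $l'$ out of $2l'$ forests. By the hypergeometric variance formula, the new fraction $p'$ satisfies

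$$\mathbb E[p'(1-p')\mid p]=\Big(1-\frac1{2l'-1}\Big)p(1-p).$$

At the end, therefore, $\mathbb E[p(1-p)]\le\frac14e^{-s/(2l')}$. An error of at most $1/8$ requires $p(1-p)\ge3/16$, and Markov's inequality gives the claim. ∎

The loss is caused by copying samples. We will update each sample separately, so that independence is preserved.

### 5.2 Edge Insertion and Edge Deletion

Both kinds of update use the following elementary coupling.

**Lemma 5.2.** *Let $|\Sigma|=q\ge1$ and $a\notin\Sigma$. In an infinite sequence of independent uniform letters from $\Sigma\cup\{a\}$, delete every $a$. Let $Z_k$ be the number of letters deleted immediately before the $k$-th survivor. Then the survivors are uniform on $\Sigma$, we have $\mathbb P(Z_k\ge t)=(q+1)^{-t}$, and all these variables are independent.*

*Conversely, inserting such runs of $a$ into an independent uniform sequence over $\Sigma$ gives an independent uniform sequence over $\Sigma\cup\{a\}$.*

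*Proof.* The sequence splits into independent blocks $a^ty$ with $y\in\Sigma$. Such a block has probability $(q+1)^{-t-1}=\frac q{(q+1)^{t+1}}\cdot\frac1q$. ∎

Let $e=(u,v)$ be the updated edge. Write $\mathcal G^0$ for the graph without $e$ and $\mathcal G^1$ for the graph with $e$, and let $q$ be the out-degree of $u$ in $\mathcal G^1$. We couple stacks $S^0$ and $S^1$ for these graphs by applying Lemma 5.2 at $u$, with $a=v$, and using identical stacks elsewhere. An insertion passes from $S^0$ to $S^1$, and a deletion passes from $S^1$ to $S^0$. It remains to compute the new record from the old one.

### 5.3 Rewind Technique and Algorithm Details

Along with the record, we store the popped cycles and a pointer from each popped entry to its cycle. Each node also stores its root and a doubly linked list of the nodes that currently point to it.

A popped cycle $C'$ *follows* $C$ if $(x,k)\in C$ and $(x,k+1)\in C'$ for some $x$ and $k$. This relation generates the usual heap order on popped cycles; see [5]. Let $\mathcal P$ be the smallest set that contains all popped cycles through $u$, and every popped cycle that follows one of its members.

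Now consider popping with terminals $\{\Delta,u\}$. Let $g_x$ be the final top positions, with $g_u=1$. Let $U$ consist of $u$ and all nodes whose final pointers lead to $u$. Neither $g$ nor $U$ depends on the stack of $u$, so they are the same for $S^0$ and $S^1$.

**Lemma 5.3.** *Putting the cycles of $\mathcal P$ back on the stacks moves the top positions from $h$ to $g$. Every $x\notin U$ has $h_x=g_x$, and has the same path to $\Delta$ under $S^0$ and $S^1$.*

*Proof.* No cycle outside $\mathcal P$ follows a cycle in $\mathcal P$. Hence the cycles outside $\mathcal P$ can be popped by themselves, in their original order. They all avoid $u$.

Suppose that afterwards a cycle $C$ avoiding $u$ is visible. By Lemma 4.1, it is one of the cycles of the record, so $C\in\mathcal P$. Since $C$ avoids $u$, it follows a member of $\mathcal P$. That member has not been popped, which contradicts the visibility of $C$. We have therefore performed a maximal sequence of pops for the terminals $\{\Delta,u\}$, and the tops are at $g$.

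At these positions, a node $x\notin U$ has a path to $\Delta$ that avoids $u$. No node on this path can ever lie on a visible cycle again, whatever the stack of $u$ contains. ∎

**Algorithm 1: Stack-Update**, for one record and an edge $(u,v)$.

1. Make an edited copy of the stored prefix of $S_u$. For an insertion, place $Z_k$ copies of $v$ before the $k$-th stored entry, for each $k\le h_u$. For a deletion, remove every $v$. If the prefix is unchanged, stop.
2. Find $\mathcal P$ by a search from the cycles through $u$, and put these cycles back.
3. Find $U$ by a search from $u$ along reversed pointers, ignoring the pointer of $u$.
4. Install the edited prefix. Run Wilson's algorithm with all nodes outside $U$ finished. Read stored entries while they last, and then draw fresh entries for the new graph.
5. Relabel the roots of the nodes in $U$, and discard their stored entries beyond the new tops.

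Let $h^0$ and $h^1$ be the final top positions for $S^0$ and $S^1$, and define

$$W^a=\sum_{x\in U}(h_x^a-g_x+1),\qquad a\in\{0,1\}.$$

Step 2 spends constant time per restored entry, and Step 3 takes $O(|U|)$ time. Each entry read in Step 4 is either popped or becomes the final top of a node in $U$. Roots can be assigned along each path when it becomes finished. Thus, apart from a term proportional to the cost of Step 1, Steps 2–5 take $O(W^0+W^1)$ time.

### 5.4 Running Time

Let $\mathcal A$ be the event that the algorithm continues past Step 1. For an insertion, this means that $Z_k>0$ for some $k\le h_u^0$. For a deletion, it means that $S_u^1(k)=v$ for some $k\le h_u^1$. Under our coupling these are the same event: if either condition fails, the two records coincide by (R2), and the other condition fails too.

The event $\mathcal A$ has probability $O(1/q)$, but it is correlated with the size of the repair. The next lemma bounds the two together.

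**Lemma 5.4.** $\mathbb E[\mathbb I_{\mathcal A}(W^0+W^1)]\le32\,c_u$, *where $c_u$ may be taken in either $\mathcal G^0$ or $\mathcal G^1$.*

*Proof.* Fix a node $x$ and one of the two graphs, and omit its superscript. By Lemma 4.1, we may analyze Wilson's algorithm in any order. Start the first walk at $x$. If $u$ is unfinished afterwards, start the second walk at $u$.

Until it reaches $u$, the first walk is also a run of Wilson's algorithm with terminals $\{\Delta,u\}$. Hence $x\in U$ exactly when this walk visits $u$. By Lemma 3.1(b), in either graph,

$$\mathbb E|U|\le(q+1)c_u.\tag{3}$$

Write $\mathbb E_x$ for expectation conditioned on $x\in U$. This event is decided before any entry of $S_u$ is read, and all entries read later are fresh. On this event, $Y=h_x-g_x+1$ equals one plus the number of arrivals of the first walk at $x$ after its first visit to $u$. Lemma 3.1(a) gives $\mathbb E_xY^2\le6$.

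Next, $h_u$ is the total number of visits to $u$ by the two walks. Each of these two counts has mean at most $2$ and second moment at most $6$. So $\mathbb E_xh_u\le4$ and $\mathbb E_xh_u^2\le24$. By the Cauchy–Schwarz inequality,

$$\mathbb E_x[h_uY]\le12.\tag{4}$$

*The graph $\mathcal G^0$.* The variables $Z_k$ are independent of $S^0$, so $\mathbb P(\mathcal A\mid S^0)\le h_u/(q+1)$. By (4), $\mathbb E_x[\mathbb I_{\mathcal A}Y]\le12/(q+1)$.

*The graph $\mathcal G^1$.* Suppose that a $k$-th read at $u$ takes place, that is, $h_u\ge k$. Condition on the history just before this read, and let $Y_k\le Y$ be one plus the number of arrivals counted in $Y$ so far. The entry read is $v$ with probability $1/(q+1)$.

Given also this outcome, $Y-Y_k$ has mean at most $2$. The current step contributes at most $1$, and the rest of the first walk contributes at most $1$ in expectation. If the read belongs to the second walk, then $Y=Y_k$. Therefore

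$$
\begin{aligned}
\mathbb E_x[\mathbb I_{\mathcal A}Y]
&\le\sum_{k\ge1}\mathbb E_x\big[\mathbb I\{h_u\ge k,\ S_u(k)=v\}\,Y\big]\\
&\le\frac1{q+1}\sum_{k\ge1}\mathbb E_x\big[\mathbb I\{h_u\ge k\}(Y_k+2)\big]
\le\frac{\mathbb E_x[h_u(Y+2)]}{q+1}\le\frac{20}{q+1}.
\end{aligned}
$$

Multiply the bounds for the two graphs by $\mathbb P(x\in U)$ and sum over $x$. The total is at most $32\,\mathbb E|U|/(q+1)$, and (3) completes the proof. ∎

**Theorem 5.5.** *For an evolving digraph, one can maintain $l$ forests that, after every update, are independent and exactly uniform, with the root of every node stored explicitly. Preprocessing time and space are $O(m+ln)$ in expectation. Inserting or deleting $(u,v)$ takes $O(l(1+c_u))$ expected time, where $c_u$ may be taken before or after the update.*

*With $l$ as in (1), every query takes $O(l)$ expected time, is unbiased, and satisfies (2) with probability at least $1-\delta$. In particular, on undirected graphs, updates and queries both take $O(\epsilon^{-2}\log(2/\delta))$ expected time.*

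*Proof.* Keep $l$ records, and run Algorithm 1 on each with its own random choices. The records are then independent.

Suppose a record has the correct distribution before an update. By (R2), extending it with fresh entries gives independent uniform stacks for the old graph. Editing the entire stack of $u$ gives such stacks for the new graph, by Lemma 5.2. The same lemma shows that the entries beyond the edited prefix are independent and uniform, so Step 4 may draw them on demand.

If the algorithm stops in Step 1, the new stacks have the old record, by (R2). Otherwise, Lemmas 5.3 and 4.1 show that it computes their record and that no root outside $U$ changes. By induction, the record always has the correct distribution, and its forest is uniform.

By (R1) and $\mathbb EZ_k=1/q\le1$, Step 1 takes $O(1)$ expected time. Lemma 5.4 bounds the remaining steps, and (R1) bounds preprocessing and space. A query reads $l$ root labels and tests $l$ edges, and Lemma 4.2 gives its accuracy.

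Finally, an undirected update consists of two directed updates. The first starts from an undirected graph and the second ends in one, so we may take $c_u=1$ for both. ∎

## 6 Fast Query of Entries for Arbitrary Evolving Digraphs

In a digraph, explicit root labels can be expensive to maintain. Suppose the only edges go from $n-2$ nodes to $u$, and $v$ is isolated. Inserting $(u,v)$ lowers the expected number of nodes rooted at $u$ from $n/2$ to $n/4$. In this section, we construct a different root map and store it implicitly.

### 6.1 Probabilistic Interpretation by Edge Words

Draw independent uniform letters from $E\cup\{\bot\}$. The letters before the first $\bot$ form the *edge word*, whose length $K$ has mean $m$.

Place a token on $i$ and read the word from left to right. On a letter $(x,y)$, the token moves to $y$ if it is at $x$, and otherwise stays where it is. Let $\rho(i)$ be its final position.

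**Lemma 6.1.** *The map $\rho$ is a root map.*

*Proof.* Let $\pi_{ij}=\mathbb P(\rho(i)=j)$. Conditioning on the first letter gives

$$(m+1)\pi_{ij}=\mathbb I\{i=j\}+\sum_{k\in N_i^+}\pi_{kj}+(m-d_i)\pi_{ij}.$$

In matrix form, this is $(I+L)\Pi=I$. ∎

The number $Z$ of occurrences of a given edge satisfies $\mathbb P(Z\ge t)=2^{-t}$. Each edge thus occurs once on average, however many tokens use it.

### 6.2 Edge Updates and Algorithm Details

We represent the word by an auxiliary rooted forest. Each node $x$ has a *timeline*. It consists of a start vertex, then a vertex $(p,x)$ for each letter $p$ having $x$ as an endpoint, in word order, and finally an end vertex. Parents are assigned as follows.

* If $p$ is an occurrence of the edge $(x,y)$, the parent of $(p,x)$ is $(p,y)$.
* End vertices have no parent.
* The parent of any other vertex is its successor on its own timeline.

A pointer of the first kind is always followed by one that advances in the word, so there are no cycles. The forest has $2n+2K$ vertices. The path from the start vertex of $i$ follows the token, and its root is the end vertex of $\rho(i)$.

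We store this forest in the following standard structure.

**Lemma 6.2** (Euler tour trees [10]). *For $2\le B\le N$, a rooted forest on at most $N$ vertices can be stored in linear space, after linear preprocessing, so that finding the root of a vertex takes $O(\log_BN)$ time. Cutting a vertex from its parent, or attaching a root below a vertex of another tree, takes $O(B\log_BN)$ time.*

Concretely, the parenthesis sequence of each tree is kept in the leaves of a $(B,2B)$-tree with parent pointers. A link or cut is a constant number of splits and concatenations. A root is found by climbing to the top and descending to the first leaf.

We also keep the word in a balanced tree with subtree sizes, and in an order-maintenance list with constant-time operations [4]. Each timeline is a balanced search tree in word order, and each edge has a list of its occurrences.

**Algorithm 2: Word-Update**, for one word and an edge $e$.

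1. For a deletion, remove all occurrences of $e$.
2. For an insertion into a graph with $m$ edges, consider the $K+1$ gaps of the word, including both ends. Insert into each gap an independent run of $e$, distributed as in Lemma 5.2 with $q=m+1$.
3. For each letter added or removed, update its two timelines and the auxiliary forest.

Step 2 need not visit every gap. It is a sequence of trials with success probability $1/(m+2)$, where a success inserts $e$ and a failure moves to the next gap. The number of failures before the next success is geometric, and can be drawn exactly in $O(1)$ expected time on the word RAM [2]. Inserting $Z$ letters requires $Z+1$ such draws.

**Theorem 6.3.** *Let $2\le B\le n$ be an integer, and let $l$ be as in (1). For any evolving digraph, there is a data structure with $O(lB\log_Bn)$ expected time per update and $O(l\log_Bn)$ expected time per query. Preprocessing time and space are $O(l(n+m))$ in expectation. Every answer is unbiased and satisfies (2) with probability at least $1-\delta$.*

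*Proof.* Keep $l$ independent words. Apply Lemma 5.2 with $a=e$ and with $\Sigma$ consisting of $\bot$ and the other edges. It shows that Algorithm 2 turns an edge word of the old graph into an edge word of the new graph. Lemmas 6.1 and 4.2 then give the accuracy claim.

Let $N$ be the size of the auxiliary forest for the graph that contains $e$. Adding or removing one letter takes $O(\log N)$ time in the search trees. It creates or removes two vertices, and the only other vertices whose parents can change are their two timeline predecessors. It therefore needs $O(1)$ cuts and links, where we perform the cuts first.

An update thus costs $O((1+Z)B\log_BN)$. We have $\mathbb E(1+Z)^2=6$, $N\ge4$ and $\mathbb EN\le2n^2$. Since $\ln^2$ is concave on $[4,\infty)$, Jensen's inequality gives $\mathbb E\ln^2N=O(\log^2n)$. By the Cauchy–Schwarz inequality, the expected update time is $O(B\log_Bn)$ per word.

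A query finds one root and tests one edge per word, in $O(\log_Bn)$ expected time. All structures for a word have size $O(n+K)$ and can be built in $O(n+m)$ expected time. ∎

With $B=2$, both operations take $O(l\log n)$ time. With $B$ about $\log^\gamma n$, for a fixed $\gamma>0$, updates take $O(l\log^{1+\gamma}n)$ time and queries take $O(l\log n/\log\log n)$ time.

## 7 Lower Bound for Evolving Digraphs

In this section, we show that the dependence on $n$ in Theorem 6.3 cannot be avoided by any method. We use the cell-probe model, in which cells and addresses have $w\ge\log_2n$ bits and only memory accesses are charged.

**Theorem 7.1.** *Fix $0<\epsilon<1/4$, and let $t_u,t_q\ge1$. Suppose a randomized data structure, started on the empty digraph with $n$ nodes, processes any $s$ updates with at most $st_u$ expected probes. Suppose it answers any query $i\ne j$ with at most $t_q$ expected probes, and with absolute error at most $\epsilon$ with probability at least $2/3$. Then*

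$$t_q=\Omega\!\left(\frac{\log n}{\log(wt_u)}\right).$$

*This holds even if the graph is always acyclic with out-degrees $O(\log n)$.*

*Proof.* Set

$$d=\left\lceil\frac{\log_2n}{1-4\epsilon}\right\rceil,\qquad b=\lceil1200\,wd^3t_u\rceil,$$

and let $H$ be the largest integer with $5db^H\le n$. Since $\log b=O(\log(wt_u))$ and $t_q\ge1$, it suffices to prove $t_q\ge H/20$ when $H\ge1$. Note that $H\le\log_2n\le d$.

*The graph.* Take a complete $b$-ary tree of height $H$ with root $o$, in which every vertex $z\ne o$ carries a bit $\beta_z$. For each tree vertex $z$, create two groups $V_{z,0}$ and $V_{z,1}$ of $d$ nodes each. For $z\ne o$ and $a\in\{0,1\}$, include all edges from $V_{z,a}$ to $V_{\operatorname{parent}(z),\,a\oplus\beta_z}$. Add a node $j$ with an edge from every node of $V_{o,1}$. This uses at most $4db^H+1\le n$ nodes.

Let $\lambda$ be a leaf, and let $i$ be the first node of $V_{\lambda,0}$. The walk from $i$ reaches a group of $o$ with probability $(d/(d+1))^H$. The group it reaches is given by the parity of the bits on the path from $\lambda$ to $o$. If this parity is even, then $\omega_{ij}=0$. If it is odd, then

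$$\omega_{ij}=\frac12\Big(\frac d{d+1}\Big)^H\ge\frac12\Big(1-\frac H{d+1}\Big)>2\epsilon.$$

Comparing the answer with $\epsilon$ therefore gives the parity with probability at least $2/3$.

*The updates.* First insert the $d$ edges into $j$. Number the vertices at depth $k$ from $0$ to $b^k-1$. In round $t=1,\dots,2b^H$, for every $k=1,\dots,H$, give vertex $t\bmod b^k$ at depth $k$ a fresh uniform bit. Delete the old out-edges of its groups, if any, and insert the new ones. There are at most $d+8d^2Hb^H\le9d^3b^H$ updates in total, and all bits are defined after round $b^H$.

Choose $\tau\in\{b^H+1,\dots,2b^H\}$ and a leaf $\lambda$ uniformly and independently, and ask the query for $\lambda$ after round $\tau$. For $1\le k\le H$, let *epoch $k$* consist of the rounds $t$ with

$$\tau-b^k<t\le\tau-b^{k-1}.$$

Let $p_k$ be the probability that the query probes a cell whose last write before the query was in epoch $k$. The epochs are disjoint, so $t_q\ge\sum_kp_k$. Suppose for a contradiction that $p_k\le1/20$ for some $k$.

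*A short message.* Let $X$ be the vector of the $\nu=b^k-b^{k-1}$ bits drawn for depth $k$ during epoch $k$. They belong to distinct vertices and are still current at the time of the query. Let $R$ consist of $\tau$, all other drawn bits, and the random choices of the data structure. Then $X$ is uniform and independent of $R$.

Let $M$ list the addresses and final contents of the cells written in the last $b^{k-1}$ rounds before the query. A given round is among these with probability at most $b^{k-1}/b^H$. Hence $\mathbb E|M|\le9d^3t_ub^{k-1}$. The list has a prefix-free encoding with $(2w+1)|M|+1$ bits, so its entropy satisfies

$$\operatorname{Ent}(M)\le28\,wd^3t_ub^{k-1}<b^k/40.\tag{5}$$

*Decoding.* From $R$, a decoder can reconstruct the memory just before epoch $k$. Given also $M$ and $\lambda$, it simulates the query, taking the initial contents of a cell from $M$ if it is listed there, and from the reconstructed memory otherwise. The simulation agrees with the real query unless that query probes a cell last written in epoch $k$. A simulation that does not halt is assigned an arbitrary answer.

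The bits at all other depths are part of $R$. The decoder thus obtains the bit of the depth-$k$ ancestor of $\lambda$ with error probability at most $1/3+1/20=23/60$.

With probability $1-1/b\ge23/24$, this bit is a coordinate of $X$. This event and the index of the coordinate are independent of $(X,R)$, and given the event the index is uniform. The average error probability over the $\nu$ coordinates is therefore at most $\frac{23}{60}\cdot\frac{24}{23}=\frac25$.

Let $\eta$ be the binary entropy function. By subadditivity, Fano's inequality and the concavity of $\eta$, we have $\operatorname{Ent}(X\mid R,M)\le\nu\,\eta(2/5)$. Consequently,

$$\operatorname{Ent}(M)\ge\operatorname{Ent}(X\mid R)-\operatorname{Ent}(X\mid R,M)\ge\nu\big(1-\eta(2/5)\big)>\frac\nu{35}>\frac{b^k}{40}.$$

This contradicts (5). Hence every $p_k$ exceeds $1/20$, and $t_q\ge H/20$. ∎

The range $\epsilon<1/4$ cannot be enlarged. By Lemma 3.1, every off-diagonal entry lies in $[0,1/2]$, so the constant answer $1/4$ has error at most $1/4$.

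**Corollary 7.2.** *Fix $0<\epsilon<1/4$, $0<\delta\le1/3$ and $\gamma>0$, and let $w=\Theta(\log n)$. For update time $O(t_u)$ with $\log^{1+\gamma}n\le t_u\le n$, the optimal query time for absolute error $\epsilon$ and failure probability $\delta$ on evolving digraphs is $\Theta(\log n/\log t_u)$.*

*Proof.* The lower bound is Theorem 7.1. For the upper bound, apply Theorem 6.3 with $B=\max\{2,\lfloor t_u/\log n\rfloor\}$, for which $\log B=\Theta(\log t_u)$. ∎

## 8 Conclusions

We extended the error guarantee of SFQPlus from static graphs to arbitrarily long sequences of edge updates. On undirected graphs, independent uniform forests and all their root labels can be maintained in constant expected time per forest. On digraphs, constant update and query time is impossible, and edge words attain the optimal query time for constant error in the range of Corollary 7.2.

Our results are theoretical, and the upper bounds assume that the operations do not depend on earlier answers. It remains open to handle adaptive updates, to reduce the space for general digraphs from $O(n+m)$ to $O(n)$ per sample, and to determine the optimal query time when updates must take $O(\log n)$ time or less.
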